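# Learning Contracts in Principal-Agent MDPs: Efficient Learners Cannot Beat the Linear Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hidden-action principal-agent Markov decision process (MDP), subgame-perfect contracts can be computed by backward induction. We ask how much of her equilibrium utility the principal can secure when she must learn a Markov contract policy from sampled transitions, and we determine the answer exactly. Normalize total reward to at most 1, let $u$ be the equilibrium utility, and let $L$ be the inverse of $\ell\mapsto\ell(1+\ln(1/\ell))$. With unlimited computation, polynomially many samples secure $u-\varepsilon$. In polynomial time, a linear contract secures $L(u)-\varepsilon$. For every $u\in(0,1)$, no polynomial-time learner secures $L(u)+\varepsilon$ unless NP = RP, even in tabular MDPs with constant horizon and unique equilibrium values. The same construction gives the exact approximation curve for optimal Markov contracts in a known model. Finally, the full equilibrium utility is efficiently learnable when the principal's choices have a margin $\Delta$, as they do under randomly perturbed rewards. Efficient learners then need a number of samples scaling as $\Delta^{-2}$, although inefficient ones do not.

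## 1 Introduction

Contracts let a principal steer an agent whose actions she cannot see. Ivanov et al. (2024) and Wu et al. (2024) bring this tool to MDPs: in every state, the principal offers nonnegative payments that depend on the observed outcome. With a known model and a finite horizon, a subgame-perfect equilibrium (SPE) is found by solving one linear program per state and action.

Ivanov et al. propose to learn these contracts. The principal trains a Markov policy on sampled transitions, and the policy is then evaluated against an agent who best-responds exactly. In an ordinary tabular MDP such a scheme is safe, because planning in a slightly wrong model gives a nearly optimal policy. With contracts, the recognized danger is that a small error changes the *agent's* response. Small extra payments, called nudges, address this.

There is a second danger. The *principal* may be almost indifferent between two contracts that leave the agent very different rents. A mistake costs her almost nothing in that state, but changes the price of incentives in earlier states. This raises a basic question: *can the principal efficiently learn to earn her SPE utility, and if not, how much of it can she earn?*

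**Our Contribution.** Let $u^*$ be the SPE utility, with total reward at most 1. Define
$$F(\ell)=\ell\bigl(1+\ln(1/\ell)\bigr),\qquad L=F^{-1}:[0,1]\to[0,1].$$
For example, $L(0.9)\approx0.59$, $L(0.5)\approx0.19$ and $L(0.1)\approx0.02$. The ratio $u/L(u)$ is unbounded as $u\to0$.

We first consider a known model (Section 3). A three-state example shows that arbitrarily small errors in the principal's Q-function can cause a constant loss. We then show that $L$ is the exact approximation curve for the best Markov policy (Theorem 3.4).

Next, we turn to learning (Section 4). Polynomially many samples contain enough information to earn $u^*-\varepsilon$ (Theorem 4.1). Our main result is that a polynomial-time learner can guarantee $L(u^*)$ and no more (Theorem 4.2). This guarantee is already attained by giving the agent a fixed share of all rewards.

Finally, we identify when efficient learning recovers $u^*$, and at what cost in samples (Section 5). Table 1 collects the results.

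**Table 1: Utility that a Markov policy can guarantee.**

| Access to transitions | Time | Guarantee |
|---|---|---|
| exact, with unique SPE values | polynomial | $u^*$ (backward induction) |
| polynomially many samples | exponential | $u^*-\varepsilon$ (Theorem 4.1) |
| samples | polynomial | $L(u^*)-\varepsilon$, and this is tight (Theorems 4.1, 4.2) |
| samples, with margin $\Delta$ | polynomial, also in $1/\Delta$ | $u^*-\varepsilon$ (Theorem 5.2) |

### 1.1 Related Work

The model and the training and validation protocol come from Ivanov et al. (2024). Their Proposition 4.1 asserts that the validation loss is linear in the approximation errors. Example 3.2 shows that this fails without a further assumption, and Theorem 5.2 supplies a replacement. Wu et al. (2024) give regret bounds under regularity assumptions and leave open whether statistical and computational efficiency can be had together. Their feedback model differs from ours, so we do not formally settle that question.

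The closest hardness result is due to Bollini et al. (2024, Theorem 3.2). They show that the best Markov policy is NP-hard to approximate within a factor $1-\delta$, for some constant $\delta>0$. Theorem 3.4 replaces this by a tight curve, which excludes every constant factor. Their result does not address learning the SPE utility, a benchmark for which planning is easy. They also show that history-dependent policies can be planned efficiently.

For one-shot problems with private types, Castiglioni et al. (2021) show that linear contracts match the worst-case performance of tractable ones. Our hardness comes from dynamics, with a single known agent.

Bai et al. (2021) show that instability of a follower's response can make Stackelberg values statistically unlearnable. The obstruction here is purely computational. Computational barriers in reinforcement learning are known with function approximation (Kane et al., 2022; Golowich et al., 2024) and with adversarial opponents (Liu et al., 2022). Our setting has neither. Like the results of Pitt and Valiant (1988), ours concerns a fixed class of outputs. Blanc et al. (2025) derive sample–time tradeoffs from NP-hardness in PAC learning.

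We use four existing ideas: the equal-revenue analysis of linear contracts (Dütting et al., 2019), nudging by mixing a contract with the reward (Dütting et al., 2021; Bollini et al., 2024), the reuse of one punishment across many periods (Abreu et al., 1991), and the conflict graph of Feige et al. (1996).

## 2 Problem Setup

### 2.1 Principal-Agent MDPs

A finite state set $S$ is partitioned into $T$ layers, the first being $\{s_0\}$. In state $s$ the principal offers a contract $b\ge0$, which is a vector indexed by outcomes. The agent then takes a hidden action $a$ at cost $c(s,a)\ge0$. Some action in each state is free. An outcome $o\sim p_{s,a}$ is drawn, and the principal receives $r(s,o)\ge0$ and pays $b(o)$. The process moves to a state $s'\sim\mathcal T(s,o)$ in the next layer, or ends if there is none.

There is no discounting. The total reward along any possible trajectory, from any state, is at most 1. We write $|A|$ and $|O|$ for the largest numbers of actions and outcomes in a state. For $f:S\to\mathbb R$, let $\mathcal Tf(s)$ be the vector with entries $\mathbb E_{s'\sim\mathcal T(s,o)}f(s')$. It is zero in the last layer.

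A *Markov policy* $\rho$ assigns to each state a finitely supported distribution over contracts. The agent sees the realized contract. His value, or *rent*, is
$$V^\rho(s)=\mathbb E_{b\sim\rho(s)}\max_a\bigl[p_{s,a}\cdot(b+\mathcal TV^\rho(s))-c(s,a)\bigr].$$
He breaks ties in the principal's favor. Her value is $W^\rho(s)$, the surplus is $Z^\rho=V^\rho+W^\rho$, and her utility is $U(\rho)=W^\rho(s_0)$. Given the model, these are computable in polynomial time. Always $V^\rho\ge0$ and $Z^\rho\le1$.

A policy is *linear* if, for some $\alpha\in[0,1]$, it offers $\alpha\,r(s,\cdot)$ in every state.

### 2.2 Training and Validation

A *learner* is given everything except $\mathcal T$. In particular it knows the outcome distributions, as in the single-agent implementation of Ivanov et al. It may adaptively draw samples from any $\mathcal T(s,o)$. It outputs a Markov policy $\rho$, listed explicitly with rational entries, and is scored by $U(\rho)$ in the true MDP.

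## 3 Known-Model Setting

### 3.1 Subgame-Perfect Equilibrium and Rents

An SPE consists of a deterministic Markov policy and a best response, such that each contract maximizes the principal's value given the continuation values. Let $u^*$ be her largest utility in an SPE.

For a vector $y$ of continuation rents, the least rent with which she can induce $a$ in $s$ is
$$g_{s,a}(y)=\min\Bigl\{p_{s,a}\cdot x-c(s,a)\;:\;x\ge y,\ \ a\in\arg\max_{a'}\,[\,p_{s,a'}\cdot x-c(s,a')\,]\Bigr\}.\tag{1}$$
The corresponding contract is $b=x-y$. Call $a$ *implementable* if (1) is feasible.

**Lemma 3.1.** *Implementability does not depend on $y$. For implementable $a$, $|g_{s,a}(y)-g_{s,a}(y')|\le\|y-y'\|_\infty$.*

*Proof.* Let $t=\|y-y'\|_\infty$. If $x$ is feasible for $y$, then $x+t\mathbf 1$ is feasible for $y'$, and its objective is larger by $t$. Now exchange $y$ and $y'$. ∎

The SPE are exactly the solutions of the backward recursion
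$$q(s,a)=p_{s,a}\cdot\bigl(r(s,\cdot)+\mathcal TW(s)+\mathcal TV(s)\bigr)-c(s,a)-g_{s,a}(\mathcal TV(s)),\tag{2}$$
$$W(s)=\max_a q(s,a),\qquad V(s)=g_{s,a(s)}(\mathcal TV(s)).$$
Here $a$ ranges over implementable actions and $a(s)$ is any maximizer. The zero contract is always available, so $W\ge0$. Hence $V,W,Z\in[0,1]$ in every SPE.

By Lemma 3.1, rents are stable as long as the induced actions are fixed. The choice of $a(s)$ is the only source of instability, and it matters.

**Example 3.2.** Take the three-state MDP in Figure 1 of Ivanov et al., without normalizing rewards. In each state, a costly action (cost $0.8$) yields outcome $\mathsf L$ with probability $0.9$, and a free action yields it with probability $0.1$. From $s_0$, outcomes $\mathsf L$ and $\mathsf R$ lead to the final states $s_{\mathsf L}$ and $s_{\mathsf R}$. Outcome $\mathsf R$ is worthless, and $r(s_0,\mathsf L)=14/9$. For small $\theta>0$, change the other two rewards to
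$$r(s_{\mathsf L},\mathsf L)=9/8+\theta,\qquad r(s_{\mathsf R},\mathsf L)=9/8-\theta.$$

In a final state, inducing effort takes a payment of 1 on $\mathsf L$ and leaves rent $0.1$. It gives the principal $0.1125\pm0.9\theta$, against $0.1125\pm0.1\theta$ from paying nothing. The SPE therefore induces effort in $s_{\mathsf L}$ but not in $s_{\mathsf R}$. A payment of $0.9$ then induces effort in $s_0$, and $u^*=0.7025+O(\theta)$.

Errors of size $\theta$ in $q$ can reverse both final decisions. The required payment in $s_0$ becomes $1.1$, and the utility becomes $0.5225+O(\theta)$.

In this example the agent's Q-function is exact and he follows every recommendation. Proposition 4.1 of Ivanov et al. would bound the loss by $2\theta$, yet the loss tends to $0.18$. At $\theta=0$ both policies are SPE, so the uniqueness lemma in their Appendix B.5 also needs a condition excluding ties.

### 3.2 Linear versus Markov Policies

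Let $Z^*$ be the largest expected reward minus cost over all agent policies. It bounds the utility of every contract policy, so $Z^*\ge u^*$. The equal-revenue argument gives the following bound (Appendix A.1).

**Proposition 3.3.** *Some linear policy has utility at least $L(Z^*)$. Restricting $\alpha$ to a grid of mesh $\sigma$ containing $0$ and $1$ loses at most $\sigma$.*

No efficient algorithm improves on this curve, even with arbitrary randomized Markov contracts.

**Theorem 3.4.** *Fix $u\in(0,1)$ and $\varepsilon>0$. It is NP-hard to distinguish MDPs in which some Markov policy has utility at least $u$ from those in which every Markov policy has utility less than $L(u)+\varepsilon$. In particular, the best Markov policy is NP-hard to approximate within any constant factor.*

The proof is in Appendix A.7.

## 4 Learning Setting

Despite Example 3.2, samples are not the obstacle to earning $u^*$.

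**Theorem 4.1.** *Let $\varepsilon,\beta\in(0,1)$. Given $O\bigl(T^2\varepsilon^{-4}(|S|+\log(|S||O|/\beta))\bigr)$ samples from each $\mathcal T(s,o)$, with probability at least $1-\beta$:*

*(a) an exponential-time learner finds a Markov policy with utility at least $u^*-\varepsilon$;*

*(b) a polynomial-time learner finds a linear policy with utility at least $L(u^*)-\varepsilon$.*

The proof is in Appendix A.3. Our main theorem says that part (b) is optimal at every utility level.

**Theorem 4.2.** *Fix $u\in(0,1)$ and $\varepsilon>0$. Suppose a polynomial-time learner attains utility at least $L(u)+\varepsilon$, with probability at least $2/3$, on every MDP with $u^*\ge u$. Then NP = RP. This holds even if the learner need only succeed when:*

1. *$T$, $|A|$ and $|O|$ are bounded by a constant depending on $u$ and $\varepsilon$;*
2. *all SPE have the same values;*
3. *the only unknown parameters are the biases of coins tossed after the agent's last decision.*

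By condition 2, backward induction on the true model earns at least $u$ in polynomial time on every one of these instances.

**Idea of the proof.** The building block is a one-shot task with surplus close to $F(\ell)$, from which the principal can extract only $\ell$. The rest is rent. In a sequence of $K$ tasks she needs to concede this rent only once, provided that failure ends the agent's future rents. She then earns almost $F(\ell)$ per task.

We label tasks by the vertices of a graph. After a success at $v$, the agent enters a subgame attached to $v$. After a failure, he may enter the subgame of any neighbor of $v$. Failure therefore reduces his future rent only if $v$ is a strict local maximum of that rent. Whatever the contracts, these maxima form an independent set. If every independent set is small, every Markov policy earns at most about $\ell$ per task.

If a suitable independent set exists, a tiny bias on the final coins steers backward induction to it. The learner cannot detect the bias, so it has to solve the graph problem on its own. The full proof is in Appendices A.4–A.7.

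## 5 Extension to MDPs with a Margin

The hard instances contain near-ties that affect the agent's rent. We now quantify their role.

**Definition 5.1.** An MDP has *margin* $\Delta>0$ if, in some SPE, every implementable action with $q(s,a)>W(s)-\Delta$ satisfies $g_{s,a}(\mathcal TV(s))=V(s)$.

Ties between actions that leave the same rent are allowed. By induction on (2), a positive margin implies that all SPE have the same values.

**Theorem 5.2.** *(a) Suppose the MDP has margin $\Delta$. Backward induction on the empirical model, followed by a nudge, attains $u^*-\varepsilon$ with probability at least $1-\beta$, using*
$$O\bigl(T^4(\Delta^{-2}+\varepsilon^{-4})(|S|+\log(|S||O|/\beta))\bigr)$$
*samples from each $\mathcal T(s,o)$.*

*(b) For every $u\in(0,1)$ and $\varepsilon>0$ there is $c_*>0$ with the following property. Fix any integer $C\ge1$ and put $\Delta=|S|^{-C}$. Unless NP = RP, no polynomial-time learner drawing at most $c_*\Delta^{-2}$ samples attains $L(u)+\varepsilon$, with probability at least $2/3$, on all MDPs with margin $\Delta$ and $u^*\ge u$.*

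The sample bound in Theorem 4.1(a) does not depend on $\Delta$, and $C$ is arbitrary. Computational efficiency can therefore increase the number of samples by an arbitrarily large polynomial factor, and the exponent 2 in part (a) is optimal.

Random rewards produce a margin. Let $d$ be the least nonzero value of $\|p_{s,a}-p_{s,a'}\|_\infty$, with $d=1$ if there is none.

**Proposition 5.3.** *Suppose the rewards $r(s,o)$ are independent, have densities at most $\phi$, and surely satisfy the assumptions of Section 2.1. With probability at least $1-\beta$, the MDP has margin $\beta d/(\phi|S||A|^2)$.*

This is consistent with the good performance that Ivanov et al. observe on trees with random rewards. Both results are proved in Appendix A.8.

## 6 Conclusion

Subgame-perfect contracts are easy to compute, and their utility can be matched from polynomially many samples. In the worst case, however, an efficient learner guarantees only what a linear contract does. Agent-side nudges cannot close this gap, whereas a margin on the principal's side does.

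The lower bound has two limits. It concerns Markov policies: on our instances, a principal who remembers whether the agent has ever failed can earn $u$. It also concerns training from samples, without queries to an agent who knows the transitions exactly. The analogue of the curve $L$ for policies with a fixed amount of memory remains open.

## Appendix A: Proofs and Derivations

Appendices A.1–A.3 prove the general upper bounds. Appendices A.4–A.7 build and analyze the hard instances. Appendix A.8 treats margins.

### A.1 The Linear Guarantee (Proof of Proposition 3.3)

Let $R_\pi$ and $C_\pi$ be the expected reward and cost of an agent policy $\pi$. The function $\psi(\alpha)=\max_\pi(\alpha R_\pi-C_\pi)$ is convex and piecewise linear, with $\psi(0)=0$ and $\psi(1)=Z^*$. Its right derivative $R(\alpha)\in[0,1]$ is nondecreasing and equals the largest reward among the maximizers. The linear policy with share $\alpha$ thus has utility $(1-\alpha)R(\alpha)$.

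Let $\ell$ be the maximum of this utility, which is attained because $R$ is a right-continuous step function. Then
$$Z^*=\int_0^1R(\alpha)\,d\alpha\le\int_0^1\min\Bigl\{1,\frac{\ell}{1-\alpha}\Bigr\}d\alpha=F(\ell).$$
Rounding $\alpha$ up by at most $\sigma$ does not decrease $R(\alpha)$, so it loses at most $\sigma$. ∎

### A.2 Nudging and Model Transfer

For $\lambda\in(0,1)$, let $\rho_\lambda$ be obtained from $\rho$ by replacing each contract $b$ in state $s$ with $(1-\lambda)b+\lambda r(s,\cdot)$. The next lemma is the argument of Dütting et al. (2021).

**Lemma A.1.** *Suppose an agent policy $\pi$ is within $\xi$ of optimal for the agent against $\rho$ from $s_0$, and gives the principal $w$. Then $U(\rho_\lambda)\ge w-\lambda-\xi/\lambda$.*

*Proof.* The replacement is injective, so agent policies against $\rho$ and $\rho_\lambda$ correspond. Let $V(\cdot)$ and $W(\cdot)$ be the two players' payoffs under $\rho$, as functions of the agent's policy. Under $\rho_\lambda$ the payoffs are $V+\lambda W$ and $(1-\lambda)W$. A best response $\pi'$ to $\rho_\lambda$ satisfies
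$$\lambda\,(W(\pi')-w)\ge V(\pi)-V(\pi')\ge-\xi.$$
Since $W(\pi')\le1$, we get $(1-\lambda)W(\pi')\ge W(\pi')-\lambda\ge w-\xi/\lambda-\lambda$. ∎

Draw $\lceil2\eta^{-2}(|S|+\ln(|S||O|/\beta))\rceil$ samples from each $\mathcal T(s,o)$, and use hats for the empirical model. Apply Hoeffding's inequality to every subset of $S$. With probability at least $1-\beta$,
$$\|\hat{\mathcal T}(s,o)-\mathcal T(s,o)\|_1\le\eta\quad\text{for all }s,o.\tag{3}$$
Every empirical trajectory is possible in the true model, so the empirical model is also normalized.

Suppose $f(s)=\Phi_s(\mathcal Tf(s))$ and $\hat f(s)=\Phi_s(\hat{\mathcal T}\hat f(s))$, where each $\Phi_s$ is 1-Lipschitz in the sup-norm. Suppose also that one of $f,\hat f$ is bounded by $B$ in absolute value. Under (3), each layer adds at most $B\eta$ to their difference, so
$$\|f-\hat f\|_\infty\le BT\eta.\tag{4}$$

**Lemma A.2.** *Assume (3) with $\eta\le\varepsilon^2/(64T)$. Let $\rho$ be deterministic, and let $\pi$ best-respond to it in every state of the empirical model. Suppose the resulting rent and surplus satisfy $\|\hat V\|_\infty,\|\hat Z\|_\infty\le2$. Then*
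$$U(\rho_{\varepsilon/4})\ge\hat Z(s_0)-\hat V(s_0)-9\varepsilon/16.$$

*Proof.* Apply (4) with $B=2$ to the agent's optimal value, to his value under $\pi$, and to the surplus under $\pi$. In the true model, $\pi$ is then within $4T\eta$ of optimal, and it gives the principal at least $\hat Z(s_0)-\hat V(s_0)-4T\eta$. By Lemma A.1, the total loss is at most $\varepsilon^2/16+\varepsilon/4+\varepsilon/4$. ∎

### A.3 Two Learners (Proof of Theorem 4.1)

Take $\eta=\varepsilon^2/(64T)$ and assume (3).

*(a)* Enumerate the maps $\pi$ that assign an implementable action to each state. For each, compute the empirical surplus $\hat Z^\pi$ and the rents
$$\hat V^\pi(s)=g_{s,\pi(s)}(\hat{\mathcal T}\hat V^\pi(s)).$$
The contracts from (1) make $\pi$ a best response in every empirical state. Among the maps with $\|\hat V^\pi\|_\infty,\|\hat Z^\pi\|_\infty\le2$, choose one maximizing $\hat Z^\pi(s_0)-\hat V^\pi(s_0)$. Output its contracts, nudged with $\lambda=\varepsilon/4$.

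Consider the action map of an SPE with utility $u^*$. By Lemma 3.1 and (4) with $B=1$, its empirical rents and surpluses are within $T\eta$ of the true ones. It is therefore a candidate, with objective at least $u^*-2T\eta$. Lemma A.2 finishes the proof.

*(b)* For $0\le x\le y\le1$,
$$F(y)-F(x)=\int_x^y\ln(1/t)\,dt\ge\int_x^y(1-t)\,dt\ge(y-x)^2/2.$$
Hence $|L(z)-L(z')|\le\sqrt{2|z-z'|}$. By (4), $\hat Z^*\ge u^*-\varepsilon^2/64$, and so $L(\hat Z^*)\ge L(u^*)-3\varepsilon/16$.

Choose the empirically best linear policy on a grid of mesh at most $\varepsilon/4$. By Proposition 3.3, its empirical utility is at least $L(u^*)-7\varepsilon/16$. Its rents and surpluses lie in $[0,1]$, so Lemma A.2 applies. The nudged policy is again linear. ∎

### A.4 The Hard Instances

**The graph.** We use bounded-degree label cover (Arora et al., 1998; Raz, 1998; see Feige, 1998, Section 2).

> For every $\delta>0$ there is a constant $d_0$ for which the following is NP-hard. Given two-variable constraints over alphabets of size at most $d_0$, with each variable in at most $d_0$ constraints, distinguish whether all constraints can be satisfied or at most a $\delta$ fraction can.

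We may assume that each constraint is satisfiable on its own. Create a vertex for each constraint and each assignment to its two variables that satisfies it. Join two vertices if they disagree on a variable. The vertex set $X$ is partitioned into nonempty *groups* $X_1,\dots,X_J$, one per constraint. Group sizes and degrees are bounded in terms of $d_0$. An independent set is a consistent partial assignment, so the two cases become:

- **Yes:** some independent set $I$ meets every group.
- **No:** every independent set meets at most $\delta J$ groups.

Write $N(v)$ for the set of neighbors of $v$.

**The task.** Fix a rational $\ell\in(0,1)$ and an integer $n\ge1$. A task has two outcomes, success and failure. Effort $e\in\{0,\dots,n\}$ succeeds with probability $p_e$ and costs $c_e$, where
$$p_e=\ell+\frac{e(1-\ell)}n,\qquad\alpha_e=1-\frac\ell{p_e},\qquad c_e=\sum_{i=1}^e\alpha_i(p_i-p_{i-1}).$$
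Thus $0=\alpha_0<\dots<\alpha_n=1-\ell$, and
$$p_e(1-\alpha_e)=\ell\quad\text{for all }e.\tag{5}$$

Let the *spread* $z$ be the agent's payment plus continuation rent after success, minus the same quantity after failure. Raising effort from $e-1$ to $e$ gains him $(p_e-p_{e-1})(z-\alpha_e)$. Hence effort $e\ge1$ is optimal only if $z\ge\alpha_e$. Effort $n$ is optimal if $z=\alpha_n$, and effort $0$ is optimal if $z\le0$.

Put
$$h=\alpha_n-c_n=\ell\sum_{i=1}^n\frac{p_i-p_{i-1}}{p_i}\in(0,\alpha_n].$$
This is a Riemann sum, and $\ell+h\to F(\ell)$ as $n\to\infty$.

**The MDP.** Fix $0<\theta\le\min\{h,1/4\}$ and put $\kappa=\ell\theta/2$. A *passive* state has one free action and one outcome. In a *choice* state, all actions are free, and each has its own deterministic outcome and successor. Rewards are zero unless specified.

The gadget $G_0$ has a passive entry state whose transition is a coin toss. Heads and tails lead to passive final states with rewards 1 and 0.

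For $k\ge1$, the gadget $G_k$ contains a separate *child* copy $G^w$ of $G_{k-1}$ for each $w\in X\cup\{\bot\}$. Four layers precede the children:

1. A passive *entry* state moves to a uniformly random group state.
2. The *group* state $j$ is a choice state leading to the task states $v\in X_j$.
3. The *task* state $v$ is the task above. Success has reward $1-\kappa$ and leads to the idle state of $v$. Failure leads to the exit state of $v$.
4. The *idle* state of $v$ is passive and leads to $G^v$. The *exit* state of $v$ is a choice state leading to the children $G^w$ with $w\in N(v)\cup\{\bot\}$.

For constant $K$, the gadget $G_K$ has polynomial size, horizon $4K+2$, and boundedly many actions and outcomes per state. Total reward and total cost are each at most $K+1$. We divide all rewards and costs by $K+1$ to normalize. Lemmas A.3 and A.4 are stated before this division.

In the MDP $M_\varnothing$, all coins in $G_K$ are fair. In the Yes case we also define $M_I$. Call the top gadget *marked*, and call a child $G^w$ marked if its parent is marked and $w\in I$. In $M_I$, marked copies of $G_0$ have heads probability $1/2+\theta$. The two MDPs are otherwise identical.

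### A.5 No Instances Bound Every Markov Policy

**Lemma A.3.** *In the No case, under any Markov policy, the principal's value at the entry of any copy of $G_k$ is at most $1+k(\ell+\delta)$.*

*Proof.* The case $k=0$ is clear. Fix a copy of $G_k$ with $k\ge1$, and let $B=1+(k-1)(\ell+\delta)$. By induction, the principal's value at the entry of each child is at most $B$. Let $V^w$ be the agent's value at the entry of $G^w$.

Call $v\in X$ a *peak* if $V^v>V^w$ for all $w\in N(v)$. Adjacent vertices cannot both be peaks, so peaks occur in at most $\delta J$ groups.

Suppose $v$ is not a peak, and let $t\ge0$ be the expected payment in its idle state. In that state the agent's value is $V^v+t$, and the principal's is at most $B-t$. In the exit state the agent's value is at least $\max_{w\in N(v)}V^w\ge V^v$, and the principal's is at most $B$.

Consider any realized contract in task $v$, paying $b_+$ on success. The spread is at most $b_++t$. The chosen effort $e$ therefore satisfies $b_++t\ge\alpha_e$, trivially so if $e=0$. By (5), the principal's value is at most
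$$p_e(1-b_+-t)+B\le\ell+B.$$

At a peak, her value is at most $1+B$. Her value in a group state is at most her largest value among its tasks. Averaging over groups gives at most $\ell+\delta+B$. ∎

### A.6 Yes Instances Have a Profitable SPE

Set $h_0=0$ and $h_k=h$ for $k\ge1$. Define
$$\omega_k=\tfrac12+k\ell(1-\kappa),\qquad\Omega_0=\tfrac12+\theta,\qquad\Omega_k=\Omega_{k-1}+h_{k-1}+\ell-\kappa.$$
Let $D_k=\Omega_k-\omega_k$. For all $k\ge0$,
$$D_k\ge0\quad\text{and}\quad h_k+\ell D_k\ge2\kappa.\tag{6}$$
For $k=0$ this holds because $D_0=\theta$ and $\ell\theta=2\kappa$. For $k\ge1$, induction gives $D_k\ge D_{k-1}+h_{k-1}-\kappa\ge\kappa$, and we have $h\ge\theta\ge2\kappa$.

**Lemma A.4.** *In every SPE of $M_I$, the pair $(V,W)$ at the entry of a copy of $G_k$ is $(h_k,\Omega_k)$ if the copy is marked and $(0,\omega_k)$ otherwise. Moreover, $M_I$ has margin $\kappa(1-\ell)/n$.*

*Proof.* In a passive state the principal pays nothing. In a choice state whose successors have values $(V_i,W_i)$, program (1) gives the same rent $\max_jV_j$ for every action, and $q(s,i)=W_i+V_i-\max_jV_j$. If one successor is weakly best in both coordinates, the choice state inherits its pair. Passive and choice states satisfy Definition 5.1 for every $\Delta$.

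The claim about values holds for $k=0$. Assume it for $k-1$, and consider a task in a copy of $G_k$. Let $(V_+,W_+)$ and $(V_-,W_-)$ be the values after success and failure. A contract $(b_+,b_-)$ that induces $e$ gives the principal
$$W_-+p_e(1-\kappa-b_++W_+-W_-)-(1-p_e)b_-.\tag{7}$$

*Case 1: the copy is marked and $v\in I$.* Since $I$ is independent, every successor of the exit state is unmarked. Thus $(V_+,W_+)=(h_{k-1},\Omega_{k-1})$ and $(V_-,W_-)=(0,\omega_{k-1})$. Inducing $e$ requires $b_+\ge\alpha_e-h_{k-1}$. By (5) and (7),
$$q(s,e)\le\omega_{k-1}+\ell+p_e\,(h_{k-1}+D_{k-1}-\kappa).$$
For $e=n$, equality is attained by the nonnegative contract $(\alpha_n-h_{k-1},0)$. By (6), the coefficient of $p_e$ is at least $\kappa$. So effort $n$ beats every other effort by at least $\kappa(1-\ell)/n$. The task has values $(\alpha_n-c_n,\Omega_k)=(h,\Omega_k)$.

*Case 2: any other task.* Now $(V_+,W_+)=(0,\omega_{k-1})$. The pair $(V_-,W_-)$ is either $(0,\omega_{k-1})$ or $(h_{k-1},\Omega_{k-1})$, and the latter occurs only in a marked copy. Since $V_-\ge V_+$, inducing $e$ requires $b_+\ge\alpha_e$. Hence
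$$q(s,e)\le W_-+\ell-p_e\,(\kappa+W_--\omega_{k-1}).$$
For $e=0$, equality is attained by the zero contract. Since $W_-\ge\omega_{k-1}$, effort $0$ beats every other effort by at least $\kappa(1-\ell)/n$. The task has values
$$V=(1-\ell)V_-,\qquad W=\ell(1-\kappa)+\ell\omega_{k-1}+(1-\ell)W_-.$$
In an unmarked copy this pair is $(0,\omega_k)$. In a marked copy, $V\le h$, and (6) gives
$$W\le\ell+\Omega_{k-1}-\ell D_{k-1}=\Omega_k-(h_{k-1}+\ell D_{k-1}-\kappa)\le\Omega_k.$$

In an unmarked copy, every group state therefore has values $(0,\omega_k)$. In a marked copy, every group contains a vertex of $I$, whose task is weakly best in both coordinates. Every group state then has values $(h,\Omega_k)$. In both cases the entry state inherits the common pair. ∎

In particular,
$$\Omega_K-\theta\ge(K-1)(\ell+h-\theta).\tag{8}$$

### A.7 The Reductions (Proofs of Theorems 3.4 and 4.2)

We may assume that $\varepsilon<1$ is rational. Choose constants in the following order:

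1. $\delta=\varepsilon/8$.
2. A rational $\ell<1$ with $L(u)<\ell<L(u)+\varepsilon/4$. Then $F(\ell)>u$.
3. An integer $n$ with $\ell+h>u$.
4. An integer $K\ge8/\varepsilon$ and a rational $\theta_0\in(0,\min\{h,\varepsilon^2/1024\}]$ with $\frac{K-1}{K+1}(\ell+h-\theta_0)\ge u$.

Put $\tau=\ell+\varepsilon/4$, so that $\tau<L(u)+\varepsilon/2$. After normalization, Lemmas A.3 and A.4 and (8) give the following for every $\theta\le\theta_0$:

- In the No case, every Markov policy has utility at most $\frac1{K+1}+\ell+\delta\le\tau$ in $M_\varnothing$.
- In the Yes case, $M_I$ has $u^*\ge u$ and margin $\mu\theta$, where $\mu=\frac{\ell(1-\ell)}{2n(K+1)}$. It satisfies conditions 1–3 of Theorem 4.2.

**Proof of Theorem 3.4.** Output $M_\varnothing$ with $\theta=\theta_0$. In the Yes case, use the SPE policy of $M_I$. It pays nothing inside copies of $G_0$, so the agent's incentives are the same in $M_\varnothing$. Before normalization, the principal loses at most $\theta$. By (8), her normalized utility is at least $u$. In the No case it is at most $\tau<L(u)+\varepsilon$. The last sentence of the theorem follows because $L(u)/u\to0$ as $u\to0$. ∎

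For learning, we must transfer an arbitrary good policy from $M_I$ to $M_\varnothing$. Such a policy may attach very large payments to the coins. Write $U_I$ and $U_\varnothing$ for utilities in the two MDPs.

**Lemma A.5.** *If $\theta\le\theta_0$ and $U_I(\rho)\ge L(u)+\varepsilon$, then $U_\varnothing(\rho_{\varepsilon/8})>\tau$.*

*Proof.* Let $\pi$ be the agent's response to $\rho$ in $M_I$. The principal's utility is positive, so her expected payment is at most 1. The agent's optimal value is thus at most 1. Total cost is at most 1, so *every* agent policy collects an expected payment of at most 2 in $M_I$.

Each trajectory contains one coin toss. Under any agent policy, its probability in $M_\varnothing$ is its probability in $M_I$ multiplied by $1$ or $1/(1\pm2\theta)$. These factors lie in $[1-4\theta,1+4\theta]$. Payments are nonnegative, so passing to $M_\varnothing$ changes the expected payment by at most $8\theta$. It changes the expected reward by at most $\theta$ and leaves the expected cost unchanged.

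In $M_\varnothing$, the policy $\pi$ is therefore within $16\theta$ of optimal, and it gives the principal at least $L(u)+\varepsilon-9\theta$. By Lemma A.1,
$$U_\varnothing(\rho_{\varepsilon/8})\ge L(u)+\varepsilon-9\theta-\frac\varepsilon8-\frac{128\theta}\varepsilon\ge L(u)+\frac{5\varepsilon}8>\tau.\qquad∎$$

**Lemma A.6.** *Let $\theta=\theta(|S|)$ be a positive rational, computable in time polynomial in $|S|$, that tends to 0. Suppose that on all sufficiently large instances $M_I$, a polynomial-time learner draws at most $1/(18\theta^2)$ samples and attains $L(u)+\varepsilon$ with probability at least $2/3$. Then NP = RP.*

*Proof.* Solve instances of bounded size by brute force, so that we may assume $\theta\le\theta_0$. Given a graph, build $M_\varnothing$ and run the learner on simulated samples from it. Reject if the learner exceeds its time or sample budget or fails to output a policy. Otherwise, let $\rho$ be its output, compute $U_\varnothing(\rho_{\varepsilon/8})$, and accept exactly when this exceeds $\tau$.

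In the No case we never accept.

In the Yes case, the learner receives the same input in $M_I$ and $M_\varnothing$. Each sample contributes at most
$$\mathrm{KL}\bigl(\mathrm{Ber}(\tfrac12+\theta)\,\|\,\mathrm{Ber}(\tfrac12)\bigr)\le4\theta^2$$
to the divergence between the two runs. By the chain rule and Pinsker's inequality, the runs are within total variation distance $\sqrt{2\theta^2/(18\theta^2)}=1/3$. So with probability at least $1/3$, the simulated run outputs $\rho$ with $U_I(\rho)\ge L(u)+\varepsilon$. We then accept by Lemma A.5.

Simulating the uniform choice of a group with fair bits changes this probability negligibly. Repetition gives an RP algorithm for an NP-hard problem. ∎

**Proof of Theorem 4.2.** Take $\theta=2^{-|S|}$, noting that $|S|$ does not depend on $\theta$. The instance has description length polynomial in $|S|$. A polynomial-time learner therefore draws fewer than $1/(18\theta^2)$ samples on all large instances. Apply Lemma A.6. ∎

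### A.8 Learning with a Margin (Proofs of Theorem 5.2 and Proposition 5.3)

**Proof of Theorem 5.2(a).** Assume (3) with $\eta=T^{-2}\min\{\varepsilon^2/64,\Delta/8\}$, and solve (2) in the empirical model. We claim that in states with $k$ steps remaining,
$$|\hat V-V|\le k\eta,\qquad|\hat W-W|\le3k^2\eta.$$
This is trivial for $k=0$. Suppose it holds for $k-1$. Since $V,W\in[0,1]$,
$$\|\hat{\mathcal T}\hat V(s)-\mathcal TV(s)\|_\infty\le k\eta,\qquad\|\hat{\mathcal T}\hat W(s)-\mathcal TW(s)\|_\infty\le(3(k-1)^2+1)\eta.$$
By Lemma 3.1, every implementable action satisfies
$$|\hat q(s,a)-q(s,a)|\le(3(k-1)^2+1+2k)\eta\le3k^2\eta.$$
This proves the bound on $\hat W$.

The empirical maximizer $\hat a$ satisfies $q(s,\hat a)\ge W(s)-6T^2\eta>W(s)-\Delta$. The margin gives $g_{s,\hat a}(\mathcal TV(s))=V(s)$, and Lemma 3.1 gives the bound on $\hat V$.

Thus $\hat W(s_0)\ge u^*-3\varepsilon^2/64$. The empirical SPE has rents and surpluses in $[0,1]$, so Lemma A.2 finishes the proof. ∎

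**Proof of Theorem 5.2(b).** Take $\theta=|S|^{-C}/\mu$ and $c_*=\mu^2/18$. On large instances, $M_I$ has margin $\Delta=|S|^{-C}$, and $c_*\Delta^{-2}=1/(18\theta^2)$. Apply Lemma A.6. ∎

**Proof of Proposition 5.3.** Solve (2) with a fixed tie-breaking rule. Take two implementable actions $a,a'$ in a state $s$. If $p_{s,a}=p_{s,a'}$, their costs must be equal, so they leave the same rent.

Otherwise, choose an outcome $o$ with $|p_{s,a}(o)-p_{s,a'}(o)|\ge d$, and condition on all rewards except $r(s,o)$. The continuation values are now fixed. By (2), the difference $q(s,a)-q(s,a')$ is affine in $r(s,o)$, with slope at least $d$ in absolute value. It lies in $(-\Delta,\Delta)$ with probability at most $2\Delta\phi/d$.

A union bound over at most $|S||A|^2/2$ pairs gives failure probability at most $|S||A|^2\Delta\phi/d$. This equals $\beta$ for the stated margin. ∎
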